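# Continuous, Convexity-Preserving Belief Martingales Are Bayesian When No Parameter Is Isolated

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman (1991) proved that the distribution of posterior beliefs varies continuously with the prior and the action when the outcome distribution is continuous in total variation. Bayesian revision is also a martingale, and it preserves convexity of value functions. We prove that on a Polish parameter space without isolated points these properties characterize Bayes' rule: every continuous, convexity-preserving martingale rule for revising beliefs is generated by one experiment that does not depend on the prior. The experiment can be chosen continuous in total variation exactly when full-support priors never lead to certainty. If the parameter space is also compact, every monotone convex operator on the continuous convex value functions that commutes with the addition of linear functions is the Bellman operator of a Bayesian dynamic program. Both representations fail on every space of at least two points that has an isolated point.

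## 1. INTRODUCTION

A Bayesian dynamic program is solved by treating the current belief $\mu$ about a parameter $\theta\in\Theta$ as a state variable. After this reduction, the outcome distributions $\Psi(\theta,x)$ enter only through $\varphi(\mu,x)$, the distribution of the next belief when action $x$ is taken. Three properties of $\varphi$ do most of the subsequent work. Beliefs form a martingale. Convex continuation values give rise to convex current values (Åström (1969)). And $\varphi$ is continuous, as Feldman (1991) proved for $\Psi$ continuous in total variation. Feinberg, Kasyanov and Zgurovsky (2016) and Kara, Saldi and Yüksel (2019) give sufficient conditions for continuity when the hidden state moves. This paper asks the reverse question. If an arbitrary map $\varphi$ has the three properties, must there be a $\Psi$ behind it?

At a single prior, every distribution of beliefs with the right mean comes from some experiment. The issue is whether one experiment serves for all priors. The reweighting formula that this requires is well known (Alonso and Câmara (2016)), and Denti, Marinacci and Rustichini (2022) study the related consistency of information costs across priors.

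The closest earlier work concerns finitely many states. McIver, Morgan and Rabehaja (2019) use continuity and a form of convexity preservation to define an abstract class of maps containing the hidden Markov models. Arieli, Babichenko, Shaiderman and Shi (2024) study belief martingales on two states that preserve the Blackwell order, with Bayesian signals as one example. In option pricing, Ekström, Janson and Tysk (2005) and Ekström and Tysk (2006) show that convexity preservation forces linear coefficients within certain classes of diffusions and jump-diffusions. Whitmeyer (2026) derives Bayes' rule from the value of information, taking the experiment as given. Azrieli and Lehrer (2008) and de Oliveira, Denti, Mihm and Ozbek (2017) characterize values and costs of information at a fixed prior.

With finitely many states the answer to our question is no. Theorem 3.1 shows that it is yes on every Polish space without isolated points. With one further condition, it identifies exactly the maps $\varphi$ that arise under Feldman's hypothesis on such spaces. Theorem 3.2 treats the optimizing agent. For compact $\Theta$ without isolated points, it recovers rewards and experiments from an abstract Bellman operator. Its analogue for fully observed finite models is the representation of convex, monotone, additively homogeneous maps by controlled Markov chains (see Akian and Gaubert (2003)).

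Both results rest on one observation. When no point is isolated, a noisy signal about $\theta$ is a weak limit of partitions of $\Theta$. Convexity restricts how a rule behaves on the cells of a partition, and continuity passes the restriction to noisy signals. Thus the continuity which Feldman needed for the existence of optimal policies also forces the rule to be Bayesian.

Section 2 fixes notation. Section 3 states the theorems and gives counterexamples. Section 4 proves the theorems, using lemmas whose longer proofs are in the Appendix. Section 5 discusses applications.

## 2. DEFINITIONS AND NOTATION

For a separable metric space $S$, $C_b(S)$ denotes the bounded continuous functions, $P(S)$ the Borel probability measures, and $M(S)$ the finite nonnegative Borel measures. Measures carry the weak topology, with convergence written $\Rightarrow$, and $P^2(S)=P(P(S))$. We write $\langle v,m\rangle=\int v\,dm$, and $wm$ for the measure with density $w$ with respect to $m$. For $k$-tuples, $\langle u,\gamma\rangle=\sum_i\langle u_i,\gamma_i\rangle$ and $|u|=\max_i|u_i|$.

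Every bounded function $V$ on $P(\Theta)$ is extended to $M(\Theta)$ by $V(sm)=sV(m)$, $s\ge0$. The extension is continuous if $V$ is, and it is subadditive if and only if $V$ is convex. For $w\ge0$ put $V^w(m)=V(wm)$.

Let $\mathcal V$ be the set of bounded continuous convex functions on $P(\Theta)$. Let $\mathcal V_0\subset\mathcal V$ consist of the values of finite decision problems,
$$V_u(m)=\max_{i\le k}\langle u_i,m\rangle,\qquad u\in C_b(\Theta)^k,\ k\ge1 .$$
The set $\mathcal V_0-\mathcal V_0$ is a vector lattice that contains the constants and generates the Borel $\sigma$-field. Hence $\mathcal V_0$ determines finite measures on $P(\Theta)$. If $\Theta$ is compact, each $V\in\mathcal V$ is the supremum of the functions $\langle v,\cdot\rangle\le V$ with $v$ continuous, and $\mathcal V_0$ is uniformly dense in $\mathcal V$.

An *experiment* is a Borel map $\Psi:\Theta\times X\to P(Y)$, where $Y$ is a separable metric space. We write $\varphi_\Psi(\mu,x)$ for the law of the posterior when $\theta\sim\mu$ and $y\sim\Psi(\theta,x)$. A *revision rule* is any map $\varphi:P(\Theta)\times X\to P^2(\Theta)$. For such a rule put
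$$T_xV(\mu)=\int V(m)\,\varphi(\mu,x)(dm).$$

## 3. STATEMENT OF THEOREMS AND THE ROLE OF THE TOPOLOGY

### 3.1. *Statement of Theorems*

ASSUMPTION 1: $\Theta$ is a nonempty Polish space without isolated points, and $X$ is a separable metric space.

We consider the following properties of a revision rule.

- **(R1)** $\varphi$ is continuous.
- **(R2)** $\int\langle v,m\rangle\,\varphi(\mu,x)(dm)=\langle v,\mu\rangle$ for all $v\in C_b(\Theta)$, $\mu$ and $x$.
- **(R3)** $T_xV$ is convex for all $V\in\mathcal V_0$ and all $x$.
- **(R4)** If $\mu$ has full support, $\varphi(\mu,x)$ assigns probability zero to the set of Dirac measures.

Property (R3) says that a free signal received before the revision never lowers the value of a decision taken after it.

THEOREM 3.1. Let Assumption 1 hold.

(a) A rule satisfying (R1) equals $\varphi_\Psi$ for some experiment $\Psi$ if and only if it satisfies (R2) and (R3). In that case one may take $Y$ to be the disjoint union of $[0,1]$ and $\Theta$, and
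$$\Psi(\theta,x)=f(\theta,x,z)\,dz+\kappa(\theta,x)\,\delta_\theta, \tag{3.1}$$
where $(\theta,x)\mapsto f(\theta,x,\cdot)$ is continuous for convergence in Lebesgue measure.

(b) A rule equals $\varphi_\Psi$ for some $\Psi$ that is jointly continuous in total variation if and only if it satisfies (R1)–(R4).

*Proof.* See Section 4.2.

The second term in (3.1) cannot be dropped, since full revelation satisfies (R1)–(R3).

Next consider an operator $B$ that assigns a current value $BV$ to each continuation value $V$. The relevant properties are:

- **(B1)** $V\le W$ implies $BV\le BW$.
- **(B2)** $B(V+\langle v,\cdot\rangle)=BV+\langle v,\cdot\rangle$ for $v\in C_b(\Theta)$.
- **(B3)** $B(tV+(1-t)W)\le tBV+(1-t)BW$ for $0\le t\le1$.

THEOREM 3.2. Let $\Theta$ be a nonempty compact metric space without isolated points, and let $B$ map $\mathcal V$ into $\mathcal V$. Then (B1)–(B3) hold if and only if there is a countable set of actions $x$, each with a continuous reward $r_x:\Theta\to R$ and finitely many continuous outcome probabilities $p_{x,1},\dots,p_{x,k(x)}$ on $\Theta$, such that
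$$BV(\mu)=\sup_x\Big\{\langle r_x,\mu\rangle+\sum_iV(p_{x,i}\,\mu)\Big\}\qquad\text{for all }V\in\mathcal V,\ \mu\in P(\Theta). \tag{3.2}$$

*Proof.* See Section 4.3.

By homogeneity, the sum in (3.2) is the expected value of $V$ at the Bayesian posterior. Neither the rewards nor the experiments depend on $\mu$ or $V$. We do not assert that the supremum is attained.

### 3.2. *Counterexamples with an Isolated Point or with Norm Continuity*

Both examples have a single action. Let $\psi:M(\Theta)\to M(\Theta)$ be positively homogeneous and superadditive, with $\psi(\mu)\le\mu$. Consider the rule that reveals $\theta$ on the part $\mu-\psi(\mu)$ of the prior and pools the rest:
$$TV(\mu)=V(\psi(\mu))+\langle v,\mu-\psi(\mu)\rangle,\qquad v(\theta)=V(\delta_\theta).$$
It satisfies (R2). If $V\in\mathcal V$, then $V\le\langle v,\cdot\rangle$, so
$$V(\psi(\mu+\mu'))\le V(\psi(\mu))+V(\psi(\mu'))+\langle v,\psi(\mu+\mu')-\psi(\mu)-\psi(\mu')\rangle .$$
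This says that $TV$ is subadditive, and so (R3) holds.

*Counterexample 1.* Let $\theta_0$ be isolated and let $\theta_1\neq\theta_0$. Put
$$d(\mu)=\mu(\{\theta_0\})-\mu(\Theta\setminus\{\theta_0\}),\qquad \psi(\mu)=\mu-d(\mu)^+\delta_{\theta_0}.$$
The rule satisfies (R1)–(R3). It makes no revision at $\mu=\frac12\delta_{\theta_0}+\frac12\delta_{\theta_1}$, so any experiment generating it has $\Psi(\theta_0)=\Psi(\theta_1)$. But it does revise $\mu'=\frac34\delta_{\theta_0}+\frac14\delta_{\theta_1}$. Hence it is not Bayesian.

The operator $T$ satisfies (B1)–(B3) but has no representation (3.2). Indeed, $T(n|d|)(\mu)=0$ for every $n$ would force $p_{x,i}(\theta_0)=p_{x,i}(\theta_1)$ for all $x$ and $i$, and $T0=0$ would force $r_x\le0$. Then $TW(\mu')\le W(\mu')$ for all $W\in\mathcal V$. This is false for $W(m)=m(\{\theta_0\})^2$, where the two sides are $5/8$ and $9/16$.

*Counterexample 2.* Let $\Theta=[0,1]$, let $\ell$ be Lebesgue measure, and put $\psi(\mu)=\mu\wedge(\mu(\Theta)\ell)$. The rule satisfies (R2) and (R3), and it is continuous when priors carry the total variation norm. It makes no revision at $\ell$. A Bayesian rule with this feature makes no revision at any $\mu\ll\ell$, whereas this rule revises every $\mu\ne\ell$. So the weak topology on priors in (R1) cannot be replaced by the norm topology.

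## 4. PROOF OF THEOREMS

### 4.1. *Some Lemmas on Convexity-Preserving Operators*

Assumption 1 is in force throughout. The first lemma is the main step. Its proof uses the purification idea of Dvoretzky, Wald and Wolfowitz (1951).

LEMMA 4.1. Let $B:\mathcal V_0\to\mathcal V$ satisfy (B1)–(B3). For $V,W\in\mathcal V_0$, continuous $w:\Theta\to[0,1]$ and $\mu\in M(\Theta)$,
$$B(V^w+W^{1-w})(\mu)\le BV(w\mu)+BW((1-w)\mu). \tag{4.1}$$

*Proof.* See Appendix. ■

For a revision rule, this inequality can be reversed.

LEMMA 4.2. Let $\varphi$ satisfy (R1)–(R3). For $\mu\in P(\Theta)$, Borel $w\ge0$ with $\langle w,\mu\rangle<\infty$, and bounded continuous $V$,
$$T_xV(w\mu)=\int V(wm)\,\varphi(\mu,x)(dm). \tag{4.2}$$

*Proof.* First let $V\in\mathcal V_0$. Apply Lemma 4.1 with $B=T_x$ and $W=0$. By homogeneity, $T_x(V^w)(\mu)\le T_xV(w\mu)$ for all nonnegative $w\in C_b(\Theta)$ and all $\mu\in M(\Theta)$. If $\inf w>0$, apply this inequality with $(V^w,1/w,w\mu)$ in place of $(V,w,\mu)$. The result is $T_xV(w\mu)\le T_x(V^w)(\mu)$, so (4.2) holds for such $w$.

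These $w$ are dense among the nonnegative elements of $L^1(\mu)$. The left side of (4.2) is $L^1(\mu)$-continuous in $w$ by (R1), and the right side is $L^1(\mu)$-Lipschitz by (R2). So (4.2) holds for all $w$. Finally, each side is the integral of $V$ against a finite measure on $P(\Theta)$, and $\mathcal V_0$ determines such measures. ■

Lemma 4.2 supplies an experiment for each dominated family of priors. To join these experiments we need a definition. Let $S\subset\Theta$ be countable. A *likelihood family for $(S,x)$* consists of measurable functions $f_t\ge0$, $t\in S$, on a finite measure space $(Z,\nu)$, such that $\int f_t\,d\nu\le1$ and
$$T_xV(\mu)=\int V\Big(\sum_t\mu(\{t\})f_t\,\delta_t\Big)d\nu+\sum_t\mu(\{t\})\Big(1-\int f_t\,d\nu\Big)V(\delta_t) \tag{4.3}$$
for all bounded continuous $V$ and all $\mu\in M(\Theta)$ carried by $S$.

LEMMA 4.3. Let $\varphi$ satisfy (R1). Suppose $x_n\to x$, $s_n\to\theta$, $t_n\to\theta$ and $b\ne\theta$. On a fixed $(Z,\nu)$, let $f^n$ be a likelihood family for $(\{s_n,t_n,b\},x_n)$, and suppose $f^n_b\to f_b$ in measure. Then $f^n_{s_n}-f^n_{t_n}\to0$ in measure on $\{f_b>0\}$.

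*Proof.* See Appendix. ■

The last lemma is needed for Theorem 3.2. Let $\Theta$ be compact, let $B$ satisfy (B1)–(B3), and fix $k$. For $u\in C_b(\Theta)^k$ and $\mu\in M(\Theta)$ put $G(u,\mu)=BV_u(\mu)$. This function is continuous and positively homogeneous in $\mu$, and convex in $u$. By (B1) and (B2),
$$G(u,\mu)-G(u',\mu)\le\big\langle\max_i(u_i-u_i'),\mu\big\rangle. \tag{4.4}$$
Hence $G(\cdot,\mu)$ extends by continuity to $L^1(\mu)^k$, and (4.4) persists.

Since $V_{wu+(1-w)u'}\le V_u^w+V_{u'}^{1-w}$, Lemma 4.1 gives
$$G(wu+(1-w)u',\mu)\le G(u,w\mu)+G(u',(1-w)\mu) \tag{4.5}$$
for continuous $u,u'$ and continuous $w$ with values in $[0,1]$. Approximating $w$ in $L^1(\mu)$ extends (4.5) to Borel $w$. Approximating the payoffs then extends it to $u\in L^1(w\mu)^k$ and $u'\in L^1((1-w)\mu)^k$.

LEMMA 4.4. Let $u_n,u:\Theta\to R^k$ be uniformly bounded Borel functions. If $\mu_n\Rightarrow\mu$ and $u_n\mu_n\Rightarrow u\mu$, then $G(u,\mu)\le\liminf_nG(u_n,\mu_n)$.

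*Proof.* See Appendix. ■

### 4.2. *Proof of Theorem 3.1*

Every $\varphi_\Psi$ satisfies (R2). It satisfies (R3) because $T_xV_u(\mu)$ is the supremum, over decision rules $Y\to\{1,\dots,k\}$, of expected payoffs that are linear in $\mu$. In Steps 1–4 we assume (R1)–(R3) and construct $\Psi$.

*Step 1: Countable sets of parameters.* Let $S$ be countable, and let $\lambda'=\sum_{t\in S}c'_t\delta_t$ be a prior with every $c_t'>0$. By (R2), $\varphi(\lambda',x)$-almost every $m$ is carried by $S$, and $p_t(m)=m(\{t\})/c'_t$ has integral one. Every measure carried by $S$ has the form $w\lambda'$. So by Lemma 4.2, $(p_t)$ is a likelihood family for $(S,x)$ on the measure space $(P(\Theta),\varphi(\lambda',x))$.

*Step 2: Construction of $f$.* Fix a countable dense set $D$ and a prior $\lambda=\sum_{t\in D}c_t\delta_t$ with every $c_t>0$. Let $\Delta$ be the set of probability measures carried by $D$, with the $\ell^1$ metric. The measures $\varphi(\lambda,x)$ all have mean $\lambda$, so Markov's inequality shows that they form a tight family on $\Delta$. The inclusion of $\Delta$ in $P(\Theta)$ is continuous and injective. Hence (R1) implies that $x\mapsto\varphi(\lambda,x)$ is continuous into $P(\Delta)$.

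Let $\rho(m)=1-\sum_tm(\{t\})^2$. This function is continuous on $\Delta$ and vanishes exactly at the Dirac measures. Adjoin an isolated point $\partial$ to $\Delta$. Let $\sigma_x$ be the probability measure that equals $\rho\,\varphi(\lambda,x)$ on $\Delta$ and has its remaining mass at $\partial$. Then $x\mapsto\sigma_x$ is continuous.

Blackwell and Dubins (1983) assign to each probability measure on a Polish space a random variable on $[0,1]$ with that law, in such a way that weak convergence of the laws implies almost everywhere convergence of the variables. Let $M_x$ be the variable assigned to $\sigma_x$. For $t\in D$ define
$$f(t,x)=\frac{M_x(\{t\})}{c_t\,\rho(M_x)}\ \text{ on }\{M_x\ne\partial\},\qquad f(t,x)=0\ \text{ on }\{M_x=\partial\}.$$
For each $t$ this is continuous in $x$ for convergence in measure.

These functions form a likelihood family for $(D,x)$. To see this, apply Step 1 with $\lambda'=\lambda$ and split the integral. By homogeneity, the part over $\{\rho>0\}$ is the first term of (4.3). On $\{\rho=0\}$ only one $p_t$ is nonzero, and this part gives the second term.

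Now let $x_n\to x$, and let $s_n,t_n\in D$ tend to $\theta\in\Theta$. The sets $\{f(b,x)>0\}$, $b\in D\setminus\{\theta\}$, cover $\{M_x\ne\partial\}$ up to a null set. At almost every point of $\{M_x=\partial\}$ we have $M_{x_n}=\partial$ eventually. Lemma 4.3 therefore yields
$$f(s_n,x_n)-f(t_n,x_n)\to0\quad\text{in measure on }[0,1]. \tag{4.6}$$
Taking $x_n=x$, we may define $f(\theta,x)$ as the limit in measure of $f(t,x)$ as $t\to\theta$ in $D$.

Let $d_0$ be a metric for convergence in measure, and let $\varepsilon>0$. By (4.6), there are open neighborhoods $U$ of $\theta$ and $U'$ of $x$ such that $d_0(f(s,x'),f(t,x'))\le\varepsilon$ for $s,t\in U\cap D$ and $x'\in U'$. Passing to limits, the bound holds for all $s,t\in U$. Fixing $t\in U\cap D$ and using the continuity of $f(t,\cdot)$, we see that $f$ is jointly continuous in measure.

Choose a jointly Borel version $f(\theta,x,z)$. One is obtained as the almost everywhere limit of rapidly converging approximations that take countably many values in $(\theta,x)$. By Fatou's lemma, $\kappa(\theta,x)=1-\int f(\theta,x,z)\,dz\ge0$. Define $\Psi$ by (3.1). Bayes' formula gives
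$$\int V\,d\varphi_\Psi(\mu,x)=\int_0^1V\big(f(\cdot,x,z)\mu\big)\,dz+\int\kappa(\theta,x)V(\delta_\theta)\,\mu(d\theta). \tag{4.7}$$

*Step 3: Finitely supported priors.* Fix $x$ and a finite set $F\subset\Theta$. Let $(p_t)$, on $(Z,\nu)$, be the family from Step 1 for $S=D\cup F$. Let $N\subset Z$ be the set where at least two of the $p_t$ with $t\in D$ are positive.

Given $\theta\in S$, choose distinct points $t_n\in D$ tending to $\theta$. This is possible because $\theta$ is not isolated. By Lemma 4.3, $p_{t_n}\to p_\theta$ in measure on $\{p_b>0\}$ for every $b\in S\setminus\{\theta\}$. There are two consequences.

(i) $p_{t_n}\to p_\theta$ in measure on $N$.

(ii) Almost everywhere off $N$, at most one $p_t$ with $t\in S$ is positive. Indeed, at almost every point where $p_\theta p_b>0$, infinitely many $p_{t_n}$ are positive.

Put $L=\sum_{t\in D}c_tp_t$, and on $\{L>0\}$ put $\pi=L^{-1}\sum_{t\in D}c_tp_t\delta_t$. By (4.3) with $\mu=\lambda$, the law of $\pi$ under $L\nu$ is $\varphi(\lambda,x)$. On $N=\{L>0,\ \rho(\pi)>0\}$ define
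$$\tilde\nu=L\rho(\pi)\,\nu,\qquad q_t=\frac{p_t}{L\rho(\pi)}\quad(t\in S).$$
For $t\in D$ we have $q_t=\pi(\{t\})/(c_t\rho(\pi))$. Hence $(q_t)_{t\in D}$ has the same image measure under $\tilde\nu$ as $(f(t,x))_{t\in D}$ has under Lebesgue measure on $\{M_x\ne\partial\}$. By (i) and the definition of $f$, the same is true of $(q_t)_{t\in F}$ and $(f(t,x))_{t\in F}$.

Let $\mu$ be carried by $F$. By homogeneity, the part over $N$ of the integral in (4.3) equals the first term of (4.7). Also $\int_{Z\setminus N}p_t\,d\nu=\kappa(t,x)$ for $t\in F$. By (ii), the part over $Z\setminus N$ then equals the second term of (4.7). Thus $\varphi(\mu,x)=\varphi_\Psi(\mu,x)$.

*Step 4: Arbitrary priors.* Fix $\mu$, $x$ and $V=V_u$ with $|u|\le K$. Let $\hat\mu_n$ be the empirical measure of $n$ independent draws from $\mu$. Then $\hat\mu_n\Rightarrow\mu$ almost surely, so $T_xV(\hat\mu_n)\to T_xV(\mu)$ by (R1).

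For almost every $z$, the function $f_z=f(\cdot,x,z)$ is $\mu$-integrable. The law of large numbers gives $E|\langle u_if_z,\hat\mu_n-\mu\rangle|\to0$. This expectation is at most $2K\langle f_z,\mu\rangle$, which is integrable in $z$. So the first term of (4.7), evaluated at $\hat\mu_n$, converges in mean to its value at $\mu$. The second term converges by the law of large numbers.

By Step 3, $T_xV(\mu)$ therefore equals the right side of (4.7). Since $\mathcal V_0$ determines measures, $\varphi=\varphi_\Psi$. This proves (a).

*Step 5: Proof of (b).* If $\kappa(\theta,x)>0$, the full-support prior $\frac12(\lambda+\delta_\theta)$ leads to the posterior $\delta_\theta$ with positive probability. So (R4) implies $\kappa\equiv0$. The $f(\theta,x,\cdot)$ are then probability densities that vary continuously in measure. By Scheffé's theorem, $\Psi$ is continuous in total variation.

Conversely, let $\Psi$ be continuous in total variation. Then (R1) is Theorem 3.2 of Feldman (1991), and it remains to verify (R4). Fix $x$ and a full-support prior $\mu$. By continuity, a set that is null for $\int\Psi(t,x)\,\mu(dt)$ is null for every $\Psi(t,x)$. So the experiment is dominated, and the posterior is almost surely absolutely continuous with respect to $\mu$. It can therefore be a Dirac measure only at one of the countably many atoms of $\mu$.

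Let $A$ be the set of outcomes at which the posterior is $\delta_\theta$. Then $\Psi(t,x)(A)=0$ for $\mu$-almost every $t\ne\theta$. Such $t$ are dense, because $\theta$ is not isolated. By continuity $\Psi(\theta,x)(A)=0$ as well, so $A$ has probability zero. ■

### 4.3. *Proof of Theorem 3.2*

Formula (3.2) clearly implies (B1)–(B3). For the converse, subtract a constant from all values of $B$ so that $B0\le0$. This only shifts the rewards.

Fix $k$. In the dual of $C_b(\Theta)^k\times C_b(\Theta)\times R$, consider
$$E_0=\{(u\mu,\mu,t):\ \mu\in M(\Theta),\ u\in L^1(\mu)^k,\ t\ge G(u,\mu)\}.$$
By (4.5), $E_0$ is a convex cone. It contains $(0,\eta,0)$ for every $\eta\in M(\Theta)$. Let $E$ be its norm closure.

*Step 1: $E$ is weak\* closed.* By the Krein–Šmulian theorem, a convex set in the dual of a separable Banach space is weak\* closed if it is weak\* sequentially closed (Conway (1990), Section V.12). Let $(\nu,\mu,t)$ be the weak\* limit of a sequence in $E$. After perturbations tending to zero in norm, we may take the sequence to be $(u_n\mu_n,\mu_n,t_n)\in E_0$.

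This sequence is norm bounded. Along a subsequence, $\eta_n=|u_n|\mu_n\Rightarrow\eta$, and then $-\eta\le\nu_i\le\eta$ for each $i$. For $\varepsilon>0$ we have $(u_n\mu_n,\mu_n+\varepsilon\eta_n,t_n)\in E_0$. The density of $u_n\mu_n$ with respect to $\mu_n+\varepsilon\eta_n$ is bounded by $1/\varepsilon$, as is the density of $\nu$ with respect to $\mu+\varepsilon\eta$. Lemma 4.4 gives
$$(\nu,\mu+\varepsilon\eta,t)\in E_0\qquad\text{for every }\varepsilon>0. \tag{4.8}$$
Letting $\varepsilon\to0$, we obtain $(\nu,\mu,t)\in E$.

The argument also shows that every point of $E$ satisfies (4.8) for some $\eta$. If $\nu=u\mu$ with $u$ bounded, the densities $d\nu/d(\mu+\varepsilon\eta)$ are bounded uniformly in $\varepsilon$. A second application of Lemma 4.4 yields
$$(u\mu,\mu,t)\in E\ \text{ and }u\text{ bounded}\quad\Longrightarrow\quad t\ge G(u,\mu). \tag{4.9}$$

*Step 2: Separation.* Fix $u^0\in C_b(\Theta)^k$, $\mu^0\in P(\Theta)$ and $\varepsilon>0$, and put $g=G(u^0,\mu^0)$. By (4.9), $(u^0\mu^0,\mu^0,g-\varepsilon)\notin E$. So there are $p\in C_b(\Theta)^k$, $r\in C_b(\Theta)$ and $a\in R$ with
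$$\langle p,\nu\rangle+\langle r,\mu\rangle\le at\ \text{ on }E,\qquad\langle p\cdot u^0+r,\mu^0\rangle>a(g-\varepsilon).$$
Since $(u^0\mu^0,\mu^0,g)\in E$, we have $a>0$, and we normalize $a=1$. Thus
$$\langle p\cdot u+r,\mu\rangle\le G(u,\mu)\quad\text{for all }u\in C_b(\Theta)^k,\ \mu\in M(\Theta), \tag{4.10}$$
and the two sides differ by less than $\varepsilon$ at $(u^0,\mu^0)$.

Take $\mu=\delta_\theta$ and $u\equiv se$, where $e\in R^k$ and $s\to\infty$. Then (4.4) and (4.10) give $p(\theta)\cdot e\le\max_ie_i$ for every $e$. Hence $p(\theta)$ is a probability vector.

*Step 3: The representation.* Call a continuous pair $(p,r)$ *admissible* if, for some $k$, $p$ takes values in the probability vectors of $R^k$ and (4.10) holds.

Let $(p,r)$ be admissible, and let $V\in\mathcal V$, $\mu\in P(\Theta)$ and $\delta>0$. Choose continuous $u_i$ with $\langle u_i,\cdot\rangle\le V$ and $\langle u_i,p_i\mu\rangle\ge V(p_i\mu)-\delta$. Then $V_u\le V$, so
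$$\langle r,\mu\rangle+\sum_iV(p_i\mu)-k\delta\le\langle p\cdot u+r,\mu\rangle\le BV_u(\mu)\le BV(\mu).$$
Hence the supremum in (3.2), taken over all admissible pairs, is at most $BV(\mu)$.

Since $\sum_iV_{u^0}(p_i\mu^0)\ge\langle p\cdot u^0,\mu^0\rangle$, Step 2 gives equality for $V\in\mathcal V_0$. Both sides of (3.2) are nonexpansive in $V$ for the sup norm, so equality holds on $\mathcal V$. Finally, for each $k$ the admissible pairs have a countable uniformly dense subset, and restricting to these subsets leaves the supremum unchanged. ■

## 5. SOME REMARKS ON APPLICATIONS

Discounting requires no new argument. Suppose that (B2) is replaced by $B(V+\langle v,\cdot\rangle)=BV+\beta\langle v,\cdot\rangle$, with $0<\beta<1$. Theorem 3.2 applies to $B/\beta$, so $B$ is the Bellman operator of a Bayesian program with discount factor $\beta$. Its iterates and its fixed point are the value functions of that program.

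Models of costly attention often attach a cost $C(\pi)\in[0,\infty]$ directly to the distribution $\pi$ of posteriors, with $C(\delta_\mu)=0$. The cost of a given experiment may then depend on the agent's prior in an arbitrary way. The operator
$$BV(\mu)=\sup\Big\{\int V\,d\pi-C(\pi):\ \pi\text{ has mean }\mu\Big\}$$
always satisfies (B1)–(B3). Suppose that $\Theta$ is compact without isolated points, and that $BV$ is continuous and convex for every finite decision problem $V$. By uniform approximation, $B$ maps $\mathcal V$ into $\mathcal V$. Theorem 3.2 then shows that the agent has the same values as one who faces a fixed menu of experiments with prices $-r_x(\theta)$. These prices may depend on the true parameter, but not on her beliefs. For mutual information such a representation is familiar from its variational formula. The theorem shows that no special form of $C$ is needed.

Theorem 3.1 also gives a criterion for finite models. Let $\Theta_0$ be a finite subset of $[0,1]$, and suppose there is one action. A revision rule on $\Theta_0$ is Bayesian if and only if it extends to a rule on $[0,1]$ satisfying (R1)–(R3). If it extends, restrict the experiment of Theorem 3.1 to $\Theta_0$. If it is Bayesian, interpolate its outcome distributions linearly, extend them constantly beyond the extreme points, and apply Feldman's theorem. The non-Bayesian rules on finite spaces, such as Counterexample 1, are therefore exactly those that must lose one of the three properties when the gaps between the parameters are filled in.

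## APPENDIX

*Proof of LEMMA 4.1.* Let $K$ bound the payoffs that define $V$ and $W$. For continuous $\chi:\Theta\to[0,1]$ put
$$U_\chi=V^\chi+W^{1-\chi}\in\mathcal V_0,\qquad H(\chi)=BU_\chi(\mu).$$
We have $|U_\chi-U_{\chi'}|\le2K\langle|\chi-\chi'|,\cdot\rangle$. By (B1) and (B2),
$$|BU_\chi-BU_{\chi'}|\le2K\langle|\chi-\chi'|,\cdot\rangle. \tag{A.1}$$
So $H$ is Lipschitz for the $L^1(\mu)$ norm. Also $U_\chi(m)$ is convex in $\chi$, so $H$ is convex by (B1) and (B3).

Note that $U_1=V$ and $U_0=W$. The subadditivity of $BU_\chi$ and (A.1) give
$$\begin{aligned}H(\chi)&\le BU_\chi(\chi\mu)+BU_\chi((1-\chi)\mu)\\&\le BV(\chi\mu)+BW((1-\chi)\mu)+4K\langle\chi(1-\chi),\mu\rangle.\end{aligned}\tag{A.2}$$

Suppose that $\mu$ is nonatomic. Take a refining sequence of finite partitions that generates the Borel sets. In each cell $J$ of the $n$th partition choose a subset of measure $\int_Jw\,d\mu$, and let $A_n$ be the union of these subsets. Then $I_{A_n}\to w$ weakly in $L^2(\mu)$. Choose continuous $\chi_n:\Theta\to[0,1]$ within $1/n$ of $I_{A_n}$ in $L^2(\mu)$. Then
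$$\chi_n\to w\ \text{ weakly in }L^2(\mu),\qquad\chi_n\mu\Rightarrow w\mu,\qquad\langle\chi_n(1-\chi_n),\mu\rangle\to0.$$
By Mazur's lemma, convex combinations of the tails of $(\chi_n)$ converge to $w$ in norm. Hence $H(w)\le\limsup_nH(\chi_n)$. Since $BV$ and $BW$ are continuous, (A.2) now gives (4.1).

Every nonempty open subset of $\Theta$ contains a Cantor set, so nonatomic measures are dense in $M(\Theta)$. Both sides of (4.1) are continuous in $\mu$, and the general case follows. ■

*Proof of LEMMA 4.3.* Choose a continuous $\chi:\Theta\to[0,1]$ that equals $1$ near $\theta$ and $0$ at $b$. Put $V(m)=\sqrt{\langle\chi,m\rangle\langle1-\chi,m\rangle}$. For large $n$, $V$ vanishes at $\delta_{s_n}$, $\delta_{t_n}$ and $\delta_b$. Apply (4.3) to the three measures
$$\delta_b+\tfrac12(\delta_{s_n}+\delta_{t_n}),\qquad\delta_b+\delta_{s_n},\qquad\delta_b+\delta_{t_n}.$$
All three converge to $\delta_b+\delta_\theta$. Writing $g_n=f^n_{s_n}$ and $h_n=f^n_{t_n}$, we obtain from (R1)
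$$\int\sqrt{f_b^n}\,\bigg[\sqrt{\frac{g_n+h_n}2}-\frac{\sqrt{g_n}+\sqrt{h_n}}2\bigg]\,d\nu\to0 .$$
The bracket is nonnegative, so it tends to zero in measure on $\{f_b>0\}$. By strict concavity, it is bounded below by a positive constant on the set where $|g_n-h_n|\ge\varepsilon$ and $g_n,h_n\le L$. By Markov's inequality, the set where $g_n$ or $h_n$ exceeds $L$ has measure at most $2/L$. The conclusion follows. ■

*Proof of LEMMA 4.4.* The idea is that a unique optimizer excludes oscillation, as in Visintin (1984). For $\gamma\in M(\Theta)^k$ write $\bar\gamma=\sum_i\gamma_i$, and define
$$c(\gamma)=\sup_{u\in C_b(\Theta)^k}\{\langle u,\gamma\rangle-G(u,\bar\gamma)\}.$$
This function is positively homogeneous and lower semicontinuous. By (4.4), the supremum is unchanged if $u$ ranges over bounded Borel functions. Hence (4.5) gives
$$c(w\gamma)+c((1-w)\gamma)\le c(\gamma)\qquad\text{for Borel }w:\Theta\to[0,1]. \tag{A.3}$$

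By (4.4), every subgradient $\gamma$ of $G(\cdot,\mu)$ on $C_b(\Theta)^k$ satisfies $\langle e,\gamma\rangle\le\langle\max_ie_i,\mu\rangle$ for all continuous $e$. Therefore $\gamma\in M(\Theta)^k$ and $\bar\gamma=\mu$.

A continuous convex function on a separable Banach space has a unique subgradient at each point of a dense set (Mazur's theorem; Phelps (1993), Theorem 1.20). Given $\varepsilon>0$, choose a continuous $v$ with $\langle|u-v|,\mu\rangle<\varepsilon$ at which $G(\cdot,\mu)$ has a unique subgradient $\gamma^*$. Put
$$\Lambda(\gamma)=G(v,\bar\gamma)-\langle v,\gamma\rangle+c(\gamma)\ge0 .$$
Then $\Lambda$ is lower semicontinuous, and it vanishes exactly when $\gamma$ is a subgradient of $G(\cdot,\bar\gamma)$ at $v$. Since $\Theta$ is compact, uniqueness gives
$$\bar\gamma'_n\Rightarrow\mu\ \text{ and }\ \Lambda(\gamma'_n)\to0\quad\Longrightarrow\quad\gamma'_n\Rightarrow\gamma^*. \tag{A.4}$$
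Let $\gamma_n$ be a subgradient of $G(\cdot,\mu_n)$ at $v$. Then $\Lambda(\gamma_n)=0$, and $\gamma_n\Rightarrow\gamma^*$ by (A.4).

We claim that if $\zeta_n$ are uniformly bounded Borel functions with $\zeta_n\mu_n\Rightarrow0$, then $\zeta_n\gamma_n\Rightarrow0$. We may assume $|\zeta_n|\le1$. Put $\gamma_n^\pm=(1\pm\zeta_n)\gamma_n$. By (A.3), $c(\gamma_n^+)+c(\gamma_n^-)\le2c(\gamma_n)$. Therefore
$$\Lambda(\gamma_n^+)+\Lambda(\gamma_n^-)\le G(v,(1+\zeta_n)\mu_n)+G(v,(1-\zeta_n)\mu_n)-2G(v,\mu_n)\to0 .$$
By (A.4), both $\gamma_n^+$ and $\gamma_n^-$ converge to $\gamma^*$. Taking their difference proves the claim.

Choose uniformly bounded continuous functions $u^j\to u$ in $L^1(\mu)^k$. For fixed $j$,
$$(u_n-u^j)\mu_n\Rightarrow(u-u^j)\mu,\qquad\langle u^j,\gamma_n\rangle\to\langle u^j,\gamma^*\rangle.$$
Weak convergence is metrizable on bounded sets of signed measures. So if $j(n)\to\infty$ slowly enough, then $(u_n-u^{j(n)})\mu_n\Rightarrow0$ and $\langle u^{j(n)},\gamma_n\rangle\to\langle u,\gamma^*\rangle$. Applying the claim to each coordinate of $u_n-u^{j(n)}$, we obtain $\langle u_n,\gamma_n\rangle\to\langle u,\gamma^*\rangle$.

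The subgradient inequality extends by continuity to $L^1(\mu_n)^k$. Hence
$$G(u_n,\mu_n)\ge G(v,\mu_n)+\langle u_n-v,\gamma_n\rangle\to G(v,\mu)+\langle u-v,\gamma^*\rangle\ge G(u,\mu)-2\varepsilon .$$
As $\varepsilon$ was arbitrary, the lemma follows. ■
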